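# Lower Bounds for Deciding the Leakage of Oblivious Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Barthe and Köpf showed that one can decide whether a rational function of $e^\epsilon$ yields a bound on the min-entropy leakage of all $\epsilon$-differentially private mechanisms, and they proposed to derive optimal bounds automatically. Their procedure extends to the oblivious mechanisms for a given query, which see the database only through the query's answer.**

**We determine how far this extended procedure can be improved, for queries on $n$-bit databases that are given by Boolean circuits and for mechanisms of arbitrary finite range. First, the optimal bound has $2^{2^{\Theta(n)}}$ rational pieces in the worst case, even for circuits of polynomial size and within any fixed interval of $\epsilon$. Second, deciding whether a rational bound holds for all $\epsilon$ is coNEXP-complete, even for degree three. Finally, for each fixed rational $e^\epsilon>1$, computing the optimal bound to within $2^{-n}$ is EXP-hard.**

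**The three lower bounds come from one construction. It turns any matrix game with a linear parameter into a query whose optimal leakage encodes the value of the game exactly, on a prescribed bounded range of $\epsilon$.**

## I. Introduction

Differential privacy limits what a mechanism reveals about each record of a database. Min-entropy leakage measures how much the mechanism helps an adversary to guess the whole database. To convert the first guarantee into the second, one needs to know the largest leakage that a given $\epsilon$ allows.

Barthe and Köpf [4] bounded this quantity for databases of $n$ bits. Since their bounds did not match, they also gave a procedure that checks a candidate formula for all $\epsilon$ at once, by a reduction to real arithmetic. They suggested it as a starting point for finding optimal bounds by machine. For unrestricted mechanisms the optimum turned out to be simple: Alvim et al. [2] proved that it is $n\log_2\frac{2e^\epsilon}{e^\epsilon+1}$.

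An analyst usually knows more about a mechanism than its $\epsilon$. The Laplacian mechanism, for example, evaluates a deterministic query and then randomizes the answer. Mechanisms of this form are called *oblivious*, and their optimal leakage bound depends on the query. Rational formulas are known when the graph of the query's answers is sufficiently symmetric [3] or satisfies a positivity condition [9]. The procedure of Barthe and Köpf needs no such assumption. It applies to every query, but it builds a sentence with exponentially many variables.

This raises two questions. Does the optimal bound of a query always consist of a few rational formulas? And can a proposed formula be checked efficiently? We answer both negatively, with lower bounds that match the upper bounds obtained from linear programming.

Our main tool is an exact simulation of zero-sum games by queries. For suitable graphs of diameter two, the optimal leakage is determined by a symmetric matrix game in which $\epsilon$ occurs only on the diagonal. We show that these special games can simulate all games with a linear parameter. Such games can in turn carry out computations on their parameter. A small query can therefore read exponentially many digits of $1/(e^\epsilon+1)$, and exceed a given bound only if the digits describe a solution to a search problem.

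Altogether, we prove for oblivious mechanisms and queries given by circuits that (i) the optimal bound can have doubly exponentially many rational pieces, and no more; (ii) checking a rational bound is coNEXP-complete; and (iii) computing the optimal bound to within $2^{-n}$ at a fixed rational $e^\epsilon>1$ is EXP-hard. By the time hierarchy theorem, (ii) and (iii) rule out polynomial-time algorithms unconditionally. The results concern exact and high-precision bounds for worst-case queries. They make no claim about approximation to within a constant number of bits.

Section II fixes the model, and Section III contains the simulation. We study the shape of optimal bounds in Section IV and their complexity in Section V. Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries

This section recalls the two notions of confidentiality, defines the optimal bound of a query, and fixes notation for games.

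### A. Leakage and Differential Privacy

A *channel* $P_{Y|X}$ assigns to each input $x\in\{0,1\}^n$ a distribution $P_{Y|X}(\cdot,x)$ on a finite range. Its maximal min-entropy leakage is [4], [6]

$$ML(P_{Y|X})=\log_2\sum_y\max_x P_{Y|X}(y,x).$$

The channel is *$\epsilon$-differentially private* [8] if $P_{Y|X}(y,x)\le e^\epsilon P_{Y|X}(y,x')$ for all $y$ and all $x,x'$ at Hamming distance one. Throughout the paper we write

$$\lambda=e^\epsilon>1,\qquad t=\lambda+1,\qquad \theta=1/t\in(0,\tfrac12).$$

### B. Queries and Their Optimal Bounds

A *query* is a function $f$ on $\{0,1\}^n$. We denote its image by $V$. Its *graph* $G_f$ has vertex set $V$, and two distinct answers are adjacent if they are taken at two inputs of Hamming distance one. Adding input bits that $f$ ignores does not change $G_f$.

**Definition 1** (Optimal Bound). *A channel is $f$-oblivious if $P_{Y|X}(\cdot,x)$ depends only on $f(x)$. We write $\Lambda_f(\lambda)$ for the supremum of $2^{ML(P_{Y|X})}$ over all $\epsilon$-differentially private $f$-oblivious channels. A point $\lambda>1$ is a* transition *of $f$ if $\Lambda_f$ does not agree with a rational function on any neighborhood of $\lambda$.*

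The following reformulation is standard, see [3]. Its short proof is in the appendix.

**Lemma 1.** *$\Lambda_f(\lambda)$ is the maximum of $\sum_v p_{v,v}$ over all row-stochastic $V\times V$ matrices $p$ such that $p_{u,y}\le\lambda p_{v,y}$ for all $y$ and all adjacent $u,v$.*

**Definition 2** (Rational Bound Problem). *Given a query $f$ and the coefficient lists of integer polynomials $r,s$ that are positive on $[1,\infty)$, decide whether $\Lambda_f(\lambda)\le r(\lambda)/s(\lambda)$ for all $\lambda>1$.*

For the identity query, this is the first question in Theorem 6 of [4], with a range of size $2^n$. The reduction given there handles any $f$ once one adds equations that identify the rows $x,x'$ with $f(x)=f(x')$.

Linear programming gives the following upper bounds, which are also proved in the appendix.

**Lemma 2.** *Let $f$ be a query on $n$ bits.*

1) *It has at most $2^{2^{O(n)}}$ transitions, and all of them are algebraic numbers.*
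2) *The rational bound problem is in coNP if $f$ is given by its table of values, and in coNEXP if $f$ is given by a Boolean circuit.*

### C. Matrix Games

The *value* of a real matrix $M$ is

$$\operatorname{val}(M)=\min_w\max_i\,(Mw)_i=\max_x\min_j\,(M^\top x)_j,$$

where the column strategy $w$ and the row strategy $x$ range over probability vectors. We write $I$ for the identity matrix, $J$ and $\mathbf 1$ for the all-ones matrix and vector, and $\mathbf e_i$ for the unit vectors. Inequalities between vectors, and the operations $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, are taken coordinatewise. A circuit *describes* an integer matrix if it maps $(i,j)$ to the corresponding entry, with all numbers in binary.

## III. Casting Matrix Games as Queries

The goal of this section is the following theorem, on which all our lower bounds rest.

**Theorem 1** (Simulation). *Let $B\ge1$ and $T\ge2$ be integers, and let $M_0,M_1$ be integer $d\times d$ matrices with entries in $[-B,B]$. There are a query $f$ on $O(\log(dBT))$ bits and a function*

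$$\Phi(\lambda,v)=\frac{r_0(\lambda)+r_1(\lambda)\,v}{s_0(\lambda)+s_1(\lambda)\,v}$$

*with the following properties.*

1) *$\Lambda_f(\lambda)\le\Phi(\lambda,\operatorname{val}(M_0+\theta M_1))$ for all $\lambda>1$, with equality for $\lambda\le T$.*
2) *The $r_i,s_i$ are integer polynomials of degree at most three, with coefficients of $O(\log(dBT))$ bits. For $\lambda\ge1$ and $|v|\le 2B$, the numerator and denominator of $\Phi$ are positive. For $\lambda>1$, $\Phi$ is strictly decreasing in $v$ on this range.*
3) *$\Phi$ and a circuit for $f$ can be computed in polynomial time from $d,B,T$ in binary and circuits describing $M_0,M_1$.*

### A. Graphs of Diameter Two

We first express the optimal bound as the value of a game.

**Lemma 3.** *Suppose that $G_f$ has diameter at most two and adjacency matrix $A$, and let $\nu=\operatorname{val}(A+tI)$. Then*

$$\Lambda_f(\lambda)\le\frac{\lambda^2}{1+(\lambda-1)\nu},$$

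*with equality if $\nu\le1$.*

*Proof:* Let $Z_{v,y}=\lambda^{-\operatorname{dist}(v,y)}$. Comparing entries gives $\lambda^2Z=J+(\lambda-1)(A+tI)$, so the claimed bound equals $1/\operatorname{val}(Z)$. This is the largest sum of entries of a vector $w\ge0$ with $Zw\le\mathbf 1$.

Let $p$ be as in Lemma 1, and put $w_y=p_{y,y}$. Privacy along a shortest path gives $p_{v,y}\ge Z_{v,y}w_y$. Summing over $y$ yields $Zw\le\mathbf 1$, which proves the inequality.

Now let $\nu\le1$, and choose $w\ge0$ with $Zw\le\mathbf 1$ and $\sum_yw_y=1/\operatorname{val}(Z)\ge\lambda$. We set $p_{v,v}=w_v$ and choose

$$p_{v,y}\in[\,Z_{v,y}w_y,\ w_y/\lambda\,]\qquad(y\ne v).$$

With the lower endpoints, row $v$ sums to at most $1$. With the upper endpoints, it sums to at least $\sum_yw_y/\lambda\ge1$. Hence some choice makes every row sum to $1$.

It remains to check privacy for adjacent $u,v$. If $y\notin\{u,v\}$, then $p_{u,y}$ and $p_{v,y}$ both lie in $[w_y/\lambda^2,w_y/\lambda]$. Otherwise they are $w_y$ and $w_y/\lambda$, in some order. Thus $p$ is feasible in Lemma 1, and its trace is $1/\operatorname{val}(Z)$. ■

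### B. Moving the Parameter to the Diagonal

The matrix in Lemma 3 is symmetric, and it depends on $\epsilon$ only through $tI$. We now bring $M_0+\theta M_1$ into this form. Let $H=6dB^2+T$, and define the symmetric $4d\times4d$ matrix

$$K=\begin{pmatrix}3HJ&HJ+2M_0&-M_1&M_1\\ HJ+2M_0^\top&0&I&-I\\ -M_1^\top&I&0&0\\ M_1^\top&-I&0&0\end{pmatrix}.$$

The first two blocks hold the original strategies of the two players. Both players also use the last two blocks, where the diagonal term forces weights proportional to $1/t$. This produces the term $\theta M_1$.

**Lemma 4.** *Let $\mu=H+2\operatorname{val}(M_0+\theta M_1)$. Then*

$$\operatorname{val}(K+tI)\ge\frac{t\mu}{t+2d\mu}$$

*for all $\lambda>1$, with equality for $\lambda\le T$.*

*Proof:* Write $M=M_0+\theta M_1$. Since $|\operatorname{val}(M)|\le3B/2$, we have $T+3B\le\mu\le2H$. Let $x$ and $w$ be optimal row and column strategies for $M$, and put

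$$\hat x=\begin{pmatrix}x\\0\\\theta(\mu\mathbf 1+M_1^\top x)\\\theta(\mu\mathbf 1-M_1^\top x)\end{pmatrix},\qquad \hat w=\begin{pmatrix}0\\w\\\theta(\mu\mathbf 1-w)\\\theta(\mu\mathbf 1+w)\end{pmatrix}.$$

Both vectors are nonnegative because $\mu\ge B\ge1$. The entries of each sum to $1+2d\theta\mu$. Using $t\theta=1$, we compute

$$(K+tI)\hat x=\begin{pmatrix}3H\mathbf 1+tx-2\theta M_1M_1^\top x\\H\mathbf 1+2M^\top x\\\mu\mathbf 1\\\mu\mathbf 1\end{pmatrix},\qquad (K+tI)\hat w=\begin{pmatrix}H\mathbf 1+2Mw\\(t-2\theta)w\\\mu\mathbf 1\\\mu\mathbf 1\end{pmatrix}.$$

In the first vector, the entries of the top block are at least $3H-dB^2\ge2H\ge\mu$. Those of the second block are at least $\mu$ because $x$ is optimal. As $K$ is symmetric, normalizing $\hat x$ gives a row strategy that guarantees $\mu/(1+2d\theta\mu)=t\mu/(t+2d\mu)$.

In the second vector, the entries of the top block are at most $\mu$ because $w$ is optimal. If $\lambda\le T$, those of the second block are at most $T+1\le\mu$. Normalizing $\hat w$ then gives the matching upper bound. ■

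### C. From Matrices to Queries

We complete the simulation by realizing $K$ as a graph, and the graph as a query. The second step uses a repetition code.

*Proof of Theorem 1:* Let $N$ be the least power of two above $4H$. Every number $K_{ij}+B$ lies in $\{0,\dots,N-1\}$. Let $G$ be the graph on $\{1,\dots,4d\}\times\{0,\dots,N-1\}^2$ in which $(i,a,b)$ and $(j,a',b')$ are adjacent if

- exactly one of $a\oplus a'$ and $b\oplus b'$ is zero, or
- $a\oplus a'=1$ and $1\le b\oplus b'\le K_{ij}+B$.

Here $\oplus$ is bitwise exclusive or. The relation is symmetric and has no loops.

The diameter of $G$ is at most two. Indeed, if $a\ne a'$ and $b\ne b'$, then $(i,a,b')$ is a common neighbor. If $a=a'$ and $b=b'$, then $(i,a\oplus1,b)$ is one. In the remaining cases the two vertices are adjacent.

Call $i$ the *class* of $(i,a,b)$, and put $c=B+2(N-1)$. Each vertex of class $i$ has exactly $K_{ij}+c$ neighbors of class $j$. Let $A$ be the adjacency matrix of $G$. If a strategy $w$ for $K+tI$ is spread uniformly within each class, then multiplication by $A+tI$ gives $(((K+tI)w)_i+c)/N^2$ at every vertex of class $i$. Applying this to the optimal strategies of both players shows that

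$$\nu=\operatorname{val}(A+tI)=\frac{\operatorname{val}(K+tI)+c}{N^2}.\tag{1}$$

We next define $f$. Fix a vertex $o$. For every vertex $u$, the argument on the diameter supplies a vertex $\pi(u)$ that is equal or adjacent to each of $u$ and $o$. Encode vertices by strings of $\ell=\lceil\log_24d\rceil+2\log_2N$ bits, and let $n=14\ell$. The *codeword* of an ordered pair $(u,u')$ of adjacent vertices consists of seven copies of the pair's encoding. Distinct codewords are at Hamming distance at least seven. If $x$ is at distance $0$, $1$ or $2$ from the codeword of $(u,u')$, we let $f(x)$ be $u'$, $u$ or $\pi(u)$, respectively. For all other $x$ we let $f(x)=o$.

Every vertex and every edge of $G$ then occurs in $G_f$. Conversely, let $x,x'$ be neighboring inputs. If neither is within distance two of a codeword, both are mapped to $o$. Otherwise both are within distance three of one codeword, and at distance at least four from all others. Their images are then consecutive terms of the sequence $u',u,\pi(u),o$, so they are equal or adjacent in $G$. Hence $G_f=G$.

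Writing $\mu=H+2v$, we define

$$\Phi(\lambda,v)=\frac{\lambda^2}{1+\frac{\lambda-1}{N^2}\left(c+\frac{t\mu}{t+2d\mu}\right)}=\frac{N^2\lambda^2(t+2d\mu)}{(N^2+c(\lambda-1))(t+2d\mu)+(\lambda-1)t\mu}.$$

Lemmas 3 and 4, together with (1), give the inequality in Assertion 1). For $\lambda\le T$ we have $\operatorname{val}(K+tI)\le2H<N$ by Lemma 4, and $c\le3N$. Thus $\nu\le4/N\le1$, and both lemmas hold with equality.

Assertion 2) can be read off the two expressions for $\Phi$, since $\mu>0$ for $|v|\le2B$ and $t\mu/(t+2d\mu)$ increases strictly with $\mu$.

For Assertion 3), one evaluates $f(x)$ by taking the bitwise majority of the seven blocks of $x$, testing whether the result encodes a pair of adjacent vertices, and computing the distance from $x$ to that pair's codeword. This requires a single entry of $K$. ■

## IV. The Shape of Optimal Bounds

In this section we show that Lemma 2.1 is sharp, both for the number of transitions and for their location. We first make the value of a game follow a computation on $\theta$.

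### A. Computing with the Privacy Parameter

**Definition 3** (Network). *A* network *of size $S\ge2$ and weight bound $E\ge1$ is given by integers $a_{ji},b_{ji}\in[-E,E]$ for $1\le i<j\le S$. Its nodes are the functions of $\theta\in[0,\frac12]$ defined by*

$$z_1=1,\qquad z_j=\Big(\sum_{i<j}(a_{ji}+b_{ji}\theta)\,z_i\Big)^+.$$

*The network computes the function $g=z_S$.*

**Lemma 5.** *For every network and every sign $\sigma\in\{-1,1\}$, there are a constant $\kappa>0$ and square integer matrices $M_0,M_1$, with dimension and entries polynomially bounded in $SE$, such that*

$$\operatorname{val}(M_0+\theta M_1)=\sigma\kappa\,g(\theta)\qquad(0\le\theta\le\tfrac12).$$

*Circuits describing $M_0,M_1$ can be computed in polynomial time from $S,E$ in binary and circuits describing $(a_{ji})$ and $(b_{ji})$.*

*Proof:* We write the computation as the fixed point of a contraction. Let $W$ be the $S\times S$ matrix with $W_{11}=1$, with $W_{ji}=a_{ji}+b_{ji}\theta$ for $i<j$, and with zeros elsewhere. Put $z^{(1)}=\mathbf e_1$ and $z^{(l+1)}=(Wz^{(l)})^+$. By induction, the first $l$ coordinates of $z^{(l)}$ are $z_1,\dots,z_l$.

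Let $Q=8SE$ and $D=S^2$. Let $U$ be the $D\times D$ block matrix with $W/Q$ in each block directly below the diagonal, and zeros elsewhere. Its absolute column sums are at most $1/4$. Hence

$$F(z)=(Uz+\mathbf e_1)^+$$

is a contraction with constant $1/4$ in the $\ell_1$-norm $\|\cdot\|$. The $l$-th block of its fixed point $z^*$ is $Q^{1-l}z^{(l)}$. In particular,

$$z^*_D=Q^{1-S}g(\theta).\tag{2}$$

Moreover, $\|z^*\|\le1+\|z^*\|/4$, so $\|z^*\|\le2$.

Fix $\gamma\in\{1,2\}^D$ and any $z\ge0$. Put $\delta=z-F(z)$ and $\eta=F(z)-F(z^*)$, so that $z-z^*=\delta+\eta$. From $\|\eta\|\le\|\delta+\eta\|/4$ we get $\|\eta\|\le\|\delta\|/3$. Therefore

$$\gamma^\top(z-z^*)\ge\|\delta^+\|-2\|\delta^-\|-\tfrac23\|\delta\|\ge-3\|\delta^-\|.$$

Define the affine functions $\psi_0=0$ and $\psi_i(z)=(Uz+\mathbf e_1-z)_i$ for $1\le i\le D$. Since $z\ge0$, we have $\delta^-_i=\psi_i(z)^+$. It follows that

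$$\max_{0\le i\le D}\big(\gamma^\top z+3D\,\psi_i(z)\big)\ge\gamma^\top z^*.\tag{3}$$

Equality holds at $z=z^*$, where no $\psi_i$ is positive.

Let $\Gamma^\gamma$ be the game with rows $i\in\{0,\dots,D\}$, columns $z\in\{0,2\mathbf e_1,\dots,2\mathbf e_D\}$, and entries $\gamma^\top z+3D\psi_i(z)$. The entries are affine in $z$, so column strategies correspond to the points $z\ge0$ with $\|z\|\le2$. By (3), $\operatorname{val}(\Gamma^\gamma)=\gamma^\top z^*$.

Finally, we subtract two such games. Let $\Gamma=\Gamma^{\mathbf 1+\mathbf e_D}$ and $\Gamma'=\Gamma^{\mathbf 1}$, and exchange the two if $\sigma=-1$. Define

$$M_{(i,j'),(j,i')}=Q\,(\Gamma_{ij}-\Gamma'_{i'j'}).$$

In $M$, the players play $\Gamma$ and $\Gamma'$ side by side, with their roles reversed in $\Gamma'$. Hence, by (2),

$$\operatorname{val}(M)=Q\,(\operatorname{val}(\Gamma)-\operatorname{val}(\Gamma'))=\sigma Q^{2-S}g(\theta).$$

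We have $M=M_0+\theta M_1$ for integer matrices of dimension $(D+1)^2$ with entries of magnitude $O(DQ)$. Each entry is an explicit expression in its indices and at most two weights of the network, which proves the last claim. ■

**Corollary 1.** *For every network, sign $\sigma$ and integer $T\ge2$, there is a query $f$ on $O(\log(SET))$ bits such that*

$$\Lambda_f(\lambda)\le\Phi(\lambda,\sigma\kappa\,g(\theta))$$

*for all $\lambda>1$, with equality for $\lambda\le T$. A point $\lambda\in(1,T)$ is a transition of $f$ if and only if $g$ is not rational on any neighborhood of $\theta$.*

*Proof:* The first claim combines Lemma 5 with Theorem 1. For each $\lambda>1$, the map $v\mapsto\Phi(\lambda,v)$ is fractional linear and not constant. On $(1,T)$ we can therefore solve for

$$\sigma\kappa\,g(\theta)=\frac{r_0-s_0\Lambda_f}{s_1\Lambda_f-r_1}.$$

So each of $g$ and $\Lambda_f$ is locally rational wherever the other is. ■

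### B. The Number of Transitions

We apply Corollary 1 to iterates of the tent map $\tau(u)=\min\{2u,2-2u\}$ on $[0,1]$. For integers $p\ge0$ and $q\ge1$, consider the nodes

$$u_0=\big((q\theta-p)^+-(q\theta-p-1)^+\big)^+,\qquad u_{i+1}=\big(2u_i-(4u_i-2)^+\big)^+.\tag{4}$$

We always have $u_0\in[0,1]$ and $u_{i+1}=\tau(u_i)$. As $\theta$ runs through $[p/q,(p+1)/q]$, the node $u_0$ runs linearly through $[0,1]$.

**Theorem 2.** *Fix $1<\alpha<\beta$. For all sufficiently large $n$, there is a query on $n$ bits that is computed by a circuit of size polynomial in $n$ and has $2^{2^{\Omega(n)}}$ transitions in $(\alpha,\beta)$.*

*Proof:* Choose $p,q$ such that $[p/q,(p+1)/q]\subset(\frac1{\beta+1},\frac1{\alpha+1})$, and let $T=\lceil\beta\rceil$. For $k=2^h$, the function $g=u_k$ is computed by a network of size $2k+O(1)$ and constant weight bound. Its weights are described by circuits of size polynomial in $h$.

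The iterate $\tau^k$ is linear between consecutive multiples of $2^{-k}$, where it alternates between $0$ and $1$. So it fails to be differentiable at $2^k-1$ interior points. By Corollary 1, we obtain a query on $O(h)$ bits with at least $2^{2^h}-1$ transitions in $(\alpha,\beta)$. Its circuit has size polynomial in $h$, by Lemma 5 and Theorem 1.3. We take $h$ to be a sufficiently small constant fraction of $n$ and pad the input. ■

### C. The Location of Transitions

By Lemma 2, a query has finitely many transitions, and they are algebraic. On a bounded interval there is no further restriction. In particular, transitions need not be expressible by radicals.

**Theorem 3.** *Let $T\ge2$ be an integer, and let $\mathcal A\subset(1,T)$ be a finite set of algebraic numbers. There is a query whose transitions in $(1,T)$ are exactly the elements of $\mathcal A$.*

*Proof:* Let $\mathcal F$ be the class of differences of two nodes of a network. The identities $\phi=\phi^+-(-\phi)^+$ and $\max\{\phi,\phi'\}=\phi+(\phi'-\phi)^+$ show that $\mathcal F$ contains $1$ and is closed under integer linear combinations, multiplication by $\theta$, maxima and minima. Every nonnegative member of $\mathcal F$ is computed by a network.

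Let $\lambda_0\in\mathcal A$ and $\theta_0=1/(\lambda_0+1)$. Choose an integer polynomial $m$ with $m(\theta_0)=0$ and $m'(\theta_0)>0$. Choose rationals $a<\theta_0<b<b'$ such that $m<0$ on $[a,\theta_0)$ and $m>0$ on $(\theta_0,b']$. Let $C$ be a large multiple of the denominators of $a$ and $b$, and put

$$\chi=\max\big\{0,\ \min\{m,\,C(\theta-a)\},\ C(\theta-b)\big\}\in\mathcal F.$$

Then $\chi=0$ on $[0,\theta_0]$. For large $C$ we also have $\chi\ge|m|$ on $[\theta_0,\frac12]$: the second term ensures this up to $b'$, and the third term ensures it from $b'$ on. Hence $\max\{-\chi,\min\{m,\chi\}\}\in\mathcal F$ equals $0$ to the left of $\theta_0$ and $m$ to the right. It is not differentiable at $\theta_0$, and it is a polynomial near every other point.

Let $g$ be the sum of these functions over $\lambda_0\in\mathcal A$, plus an integer that makes the sum nonnegative. Corollary 1 gives the required query. ■

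## V. Complexity of Bounds for the Leakage of Oblivious Channels

We now prove lower bounds that match Lemma 2.2. We then show that the problem remains intractable when $\epsilon$ is fixed and only $n$ binary digits of the answer are required.

### A. Background on exponential time

We use two published results.

*Succinct satisfiability* [17]. Given a circuit that maps $j$ to the $j$-th clause of a 3-CNF formula, with variables and clauses numbered in binary, it is NEXP-complete to decide whether the formula is satisfiable.

*Refereed games* [10]. For every language $L\in\mathrm{EXP}$, there is a probabilistic polynomial-time referee with private coins that exchanges private messages with two players and then names a winner. On inputs in $L$, the first player has a strategy that wins with probability at least $2/3$ against every opponent. On all other inputs, the second player has such a strategy.

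### B. Rational bounds

**Theorem 4** (Complexity of Rational Bounds). *The following statements hold, even if $r$ and $s$ have degree at most three.*

1) *The rational bound problem is coNEXP-complete for queries given by circuits, and coNP-complete for queries given by tables.*
2) *Given a circuit for $f$ and a bound $r/s$ that is known to be valid for all $\lambda>1$, it is coNEXP-hard to decide whether the bound is attained for every $\lambda\in(1,2]$.*

*Proof:* Membership is Lemma 2.2. For hardness, let $\varphi$ be a 3-CNF formula with $k$ variables. We take $T=2$ and use the nodes (4) with $p=2$ and $q=6$. Then $u_0$ ranges over $(0,1)$ as $\lambda$ ranges over $(1,2)$.

Represent the $i$-th variable by the node $(2u_i-1)^+$, and its negation by $(1-2u_i)^+$. Represent each clause by the sum of the nodes of its literals. Let $g$ be the minimum of the clause nodes, computed one clause at a time from the identity $\min\{a,b\}=(a-(a-b)^+)^+$ for $a,b\ge0$. This network has weight bound $6$, and its size is linear in the number of variables and clauses. Each weight can be computed from its indices and at most one clause of $\varphi$.

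If $g(\theta)>0$ for some $\theta$, then every clause contains a literal whose node is positive. The nodes of a variable and of its negation are never both positive, so $\varphi$ is satisfiable.

Conversely, fix a satisfying assignment. Every point of $(0,1)$ has one preimage under $\tau$ in $(0,\frac12)$ and one in $(\frac12,1)$. Working backwards from $u_k\in\{\frac14,\frac34\}$, we find $u_0\in(0,1)$ such that $u_i>\frac12$ for the true variables and $u_i<\frac12$ for the false ones. Then $g(\theta)>0$ at the corresponding $\lambda\in(1,2)$.

For Assertion 1), apply Corollary 1 with $\sigma=-1$, and let $r/s=r_0/s_0=\Phi(\lambda,0)$. If $\varphi$ is unsatisfiable, then $g=0$, and $\Lambda_f\le r/s$ on all of $(1,\infty)$. If $\varphi$ is satisfiable, then at the point found above,

$$\Lambda_f(\lambda)=\Phi(\lambda,-\kappa g(\theta))>\Phi(\lambda,0).$$

When $\varphi$ is given by a circuit, Lemma 5 and Theorem 1.3 produce $f$, $r$ and $s$ in polynomial time. When $\varphi$ is given explicitly, $f$ has $O(\log|\varphi|)$ input bits, so its whole table can be written down in polynomial time.

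For Assertion 2), take $\sigma=1$ instead. Then $\Lambda_f(\lambda)\le\Phi(\lambda,\kappa g(\theta))\le\Phi(\lambda,0)$ for all $\lambda>1$. Equality holds throughout $(1,2]$ if and only if $\varphi$ is unsatisfiable. ■

### C. A single value of $\epsilon$

For succinct formulas, the constant $\kappa$ above is doubly exponentially small in $n$. To obtain a gap that is visible in the first $n$ digits, we apply Theorem 1 to a refereed game.

**Theorem 5.** *Fix a rational number $\lambda>1$. Given a circuit for a query $f$ on $n$ bits, computing $\log_2\Lambda_f(\lambda)$ to within $2^{-n}$ is possible in exponential time and is EXP-hard.*

*Proof:* The linear program of Lemma 1 can be solved in exponential time. For hardness, fix $L\in\mathrm{EXP}$ and an input $\omega$. By padding, we may assume that the referee tosses $k$ coins and runs for $k$ rounds, with $k$ polynomial in $|\omega|$. We may also assume that in each round it sends one bit to each player and receives one bit from each.

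We describe strategies by linear equations, as in [15]. A *history* $h$ is a sequence of at most $k$ question–answer pairs of bits. Consider vectors $x$ with a coordinate $x_h$ for each history, and a coordinate $x_{\rho,h}$ for each coin string $\rho$ and each history of length $k$. There are $D=2^{O(k)}$ coordinates. A *plan* is a nonnegative solution of the equations

$$x_\emptyset=1,\qquad x_{h(q,0)}+x_{h(q,1)}=x_h,\qquad x_{\rho,h}=x_h,\tag{5}$$

where the middle equation is imposed for all $|h|<k$ and $q\in\{0,1\}$. Plans correspond to randomized strategies: $x_h$ is the probability of giving the answers in $h$ when asked the questions in $h$.

Let $\Pi(x,y)=\sum x_{\rho,h}\,y_{\rho,h'}$, where the sum is over all triples $(\rho,h,h')$ that form a run of the referee won by the first player. For plans $x$ and $y$, the first player wins with probability $2^{-k}\Pi(x,y)$.

Suppose that $y\ge0$ violates each equation in (5) by at most $\delta$. We construct a plan $\tilde y$ by setting $\tilde y_\emptyset=1$, splitting each $\tilde y_h$ in the ratio $y_{h(q,0)}:y_{h(q,1)}$ (evenly if both vanish), and setting $\tilde y_{\rho,h}=\tilde y_h$. The error is at most $\delta$ at the root, and it grows by at most $\delta$ in each step. Hence $y$ and $\tilde y$ differ by at most $(k+2)\delta$ in every coordinate.

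All plans lie in the simplex $\Sigma=\{x\ge0:\|x\|\le D\}$. With $C=(k+2)D^2$, we obtain

$$|\Pi(x,y)-\Pi(x,\tilde y)|\le C\delta\qquad(x\in\Sigma).\tag{6}$$

The same holds with the two arguments exchanged.

Let the affine functions $\psi_j$ be the differences between the two sides of the equations (5), each taken with both signs. Define a game $M_0$ whose rows $(x,j)$ and columns $(y,j')$ each consist of a vertex of $\Sigma$ and an index, and whose entries are

$$\Pi(x,y)+C\psi_j(y)-C\psi_{j'}(x).$$

This integer matrix has dimension $2^{O(k)}$ and entries of magnitude $2^{O(k)}$. Each entry can be computed in polynomial time, since a vertex of $\Sigma$ has at most one nonzero coordinate.

Let $\omega\in L$, and let $x^*$ be the plan of the first player's winning strategy. Consider any column strategy. Let $y$ be the mean of its vertex, and let $\delta=\max_j\psi_j(y)$. The row player can reply with a maximizing index $j$ and a random vertex of mean $x^*$. Since every $\psi_{j'}$ vanishes at $x^*$, (6) shows that the payoff is

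$$\Pi(x^*,y)+C\delta\ge\Pi(x^*,\tilde y)\ge\tfrac23\,2^k.$$

Thus $\operatorname{val}(M_0)\ge\frac232^k$. If $\omega\notin L$, the same argument for the other player gives $\operatorname{val}(M_0)\le\frac132^k$.

Apply Theorem 1 with $M_1=0$, $T=\lceil\lambda\rceil$, and an entry bound $B$ with $2^k\le B\le2^{O(k)}$. Then $\Lambda_f(\lambda)\le\Phi(\lambda,\frac232^k)$ if $\omega\in L$, and $\Lambda_f(\lambda)\ge\Phi(\lambda,\frac132^k)$ otherwise. The two thresholds are positive rationals of $O(k)$ bits, and the second is strictly larger. Their logarithms therefore differ by at least $2^{-O(k)}$. After padding $n$ to a large enough multiple of $k$, an estimate within $2^{-n}$ distinguishes the two cases. ■

## VI. Related work

The decision problem we study is due to Barthe and Köpf [4], who posed it for the identity query and gave no lower bound on its complexity. Alvim et al. [2], [3] found the optimal bound for that query, and for queries whose graphs are distance-regular or satisfy a strong form of vertex-transitivity. They also relate leakage to utility: $\Lambda_f/|V|$ is the best probability of recovering a uniformly distributed true answer. Our results therefore apply to that notion of utility as well.

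ElSalamouny et al. [9] obtain optimal mechanisms under a regularity condition on the prior. For the uniform prior, it asks that $Zw=\mathbf 1$ have a nonnegative solution. Aldà and Simon [1] give regularity conditions under which the exponential mechanism is optimal. Ghosh et al. [13] treat the design of oblivious mechanisms as a linear program. The inequality in Lemma 3 is the argument of [3], [9]; what we add there is equality without a symmetry or regularity assumption. Theorems 2 and 3 show that the single rational formulas of [3] have no analogue for general queries.

Earlier hardness results of a similar kind concern a given program. Yasuoka and Terauchi [20] study the hardness of quantitative information-flow analysis. Gaboardi, Nissim and Purser [12] show that checking whether a randomized circuit is $\epsilon$-differentially private is $\mathrm{coNP}^{\#\mathrm P}$-complete, and hence in PSPACE. Our problem quantifies over all mechanisms for a query and over all $\epsilon$. We know of no earlier classification of its complexity.

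Several ingredients of our proofs have precedents outside privacy. Murty [16] showed that parametric linear programs can have exponentially many pieces, and Pardalos and Vavasis [18] showed that a single nonconvex direction makes quadratic programming NP-hard. Simulating circuits by linear programs goes back to [7]. Hertrich and Loho [14] relate neural networks to differences of linear programs, which is the idea behind Lemma 5. Telgarsky [19] used iterated tent maps to make small networks oscillate. Feigenbaum, Koller and Shor [11] showed that the value of a succinct matrix game is EXP-hard, and our game in Theorem 5 is assembled from [10], [15]. The step that carries such results over to privacy is Theorem 1. It is needed because the program of Lemma 1 has no coefficients to choose: its only data are an unweighted graph and $\epsilon$.

## VII. Conclusion

We showed that the optimal leakage of oblivious differentially private mechanisms can encode the value of any linearly parametrized matrix game, on any bounded range of $\epsilon$. As a result, the extension of Barthe and Köpf's decision problem to queries given by circuits is coNEXP-complete. Any procedure that lists the rational pieces of an optimal bound needs doubly exponential time in the worst case.

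Two questions remain open here. Our queries leak at most $2\epsilon\log_2e$ bits, and their hardness lies in small deviations from this value, so the complexity of coarse approximations requires other constructions. We also do not know whether the same lower bounds hold for unrestricted channels when leakage is measured under a given non-uniform input distribution.

## Appendix

*Proof of Lemma 1:* An $f$-oblivious channel is a row-stochastic matrix with rows indexed by $V$. It is $\epsilon$-differentially private if and only if adjacent rows differ entrywise by a factor of at most $\lambda$. Assign each column to a row in which it attains its maximum, and add up the columns assigned to the same row. This preserves privacy and gives a $V\times V$ matrix with trace $2^{ML}$. Conversely, every feasible $V\times V$ matrix defines a private $f$-oblivious channel, and its trace is at most the sum of its column maxima. ■

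*Proof of Lemma 2:* With slack variables, the program of Lemma 1 takes the form

$$\max\{\,\gamma^\top p\ :\ C(\lambda)\,p=b,\ p\ge0\,\}.$$

The matrix $C(\lambda)$ has $2^{O(n)}$ rows and columns, with entries in $\{0,1,-\lambda\}$. It has full row rank, because each privacy constraint has its own slack variable and the row-sum equations involve disjoint sets of variables. The program is feasible and bounded. So for each $\lambda>1$, some basis is both primal and dual feasible, and hence optimal.

By Cramer's rule, whether a set of columns is such a basis depends only on the signs of the minors of

$$\begin{pmatrix}C(\lambda)&b\\\gamma^\top&0\end{pmatrix}.$$

The objective value of a basis is, up to sign, a quotient of two minors. There are $2^{2^{O(n)}}$ minors, and each is an integer polynomial of degree $2^{O(n)}$. On an interval that contains no root of a nonzero minor, one basis is optimal throughout, so $\Lambda_f$ is rational there. This proves Assertion 1).

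The bound $r/s$ fails if and only if, for some $\lambda>1$, some set of columns is a basis whose solution is nonnegative and has objective value above $r(\lambda)/s(\lambda)$. A nondeterministic algorithm guesses the columns and computes the determinants in Cramer's rule by interpolation. What remains is a system of sign conditions on integer polynomials in the single variable $\lambda$, and its solvability can be decided in polynomial time [5]. The total time is polynomial in the size of the table of $f$ and of $r,s$. The table can be computed from a circuit in exponential time, which completes the proof of Assertion 2). ■
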